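# ON THE GAP BETWEEN DISCRETE AND CONTINUOUS MAXIMIZATION OF m-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on a bounded box is $m$-convex if it is convex in every set of $m$ variables. Tardella showed that, if a polytope $P$ is cut out of the box by linear constraints of rank at most $m-1$, then such a function attains its maximum over $P$ at a vertex.

We ask what remains of this fact when the rank is larger. The loss incurred by restricting to the vertices is measured as a fraction of the difference between the maximum over the box and the best vertex value. For rank $m-1+k$, with $1\le k\le m$, we prove that the worst loss, over any number of variables, has exact order $\sqrt{k/m}$. For every fixed rank the worst loss is less than one if $m\ge2$, whereas for $m=1$ it equals one already with a single equation.

We also show that an $m$-convex function on a box in $n>m$ variables, with values in $[0,1]$, is uniformly within $91\sqrt{(n-m)/m}$ of a convex function. This order is optimal for $n\le 2m$.

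## 1. Introduction

Let $Q=[0,1]^n$, let $P=\{x\in Q: Ax\le b\}$ be nonempty, and let $V_P$ be its vertex set. For $f:Q\to\mathbb R$ we compare the problems

$$\text{(CP)}\quad \max\{f(x):x\in P\},\qquad\qquad \text{(DP)}\quad \max\{f(x):x\in V_P\},$$

with optimal values $v(\mathrm{CP})$ and $v(\mathrm{DP})$. Equations may be written as pairs of inequalities without changing the rank of $A$, and any bounded box may be rescaled to $Q$.

Following Tardella [13], we call $f$ *$m$-convex* if it is convex on every segment whose endpoints differ in at most $m$ coordinates. If $A$ has rank $r$, at most $r+1$ coordinates vary along an edge of $P$. From this Tardella deduced that $v(\mathrm{CP})=v(\mathrm{DP})$ when $f$ is $m$-convex and $r\le m-1$ [13, proposition 2.4 and corollary 3.1.1]. The case $r=0$ contains Rosenberg's theorem on multilinear functions [12].

One more constraint changes the situation. For a generic matrix of rank $m$, no segment in $\{x:Ax=b\}$ is covered by the hypothesis of $m$-convexity. Is the best vertex nevertheless nearly optimal?

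To make the question precise, put $v(Q)=\max_Q f$. Let $\gamma(m,r)$ be the least nonnegative number such that

$$v(\mathrm{CP})-v(\mathrm{DP})\le\gamma(m,r)\,\big(v(Q)-v(\mathrm{DP})\big) \tag{1}$$

for all $n$, all $P$ with $\operatorname{rank}A\le r$, and all $f$ that are $m$-convex on $Q$. Trivially $\gamma\le1$, and Tardella's theorem says that $\gamma(m,m-1)=0$. When $\gamma<1$, inequality (1) implies that a nonnegative $m$-concave cost on $Q$ is minimized over $P$, up to a factor $1/(1-\gamma)$, at a vertex.

We prove the following results.

- For $1\le k\le m$ we have $\frac12\sqrt{k/m}\le\gamma(m,m-1+k)\le C\sqrt{k/m}$, where $C$ is an absolute constant (proposition 4.3).
- For every $r\ge1$, we have $\gamma(m,r)<1$ if and only if $m\ge2$ (proposition 5.2).
- For $n>m$, every $m$-convex $f:Q\to[0,1]$ is within $91\sqrt{(n-m)/m}$ of a convex function, and the order is optimal for $n\le2m$ (corollary 2.2.1 and proposition 2.3).

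The constants are not optimized, and we make no claim about computing a good vertex efficiently.

Later results on vertex optimality [8,14] and the pipage rounding method [1] assume convexity, or a weakening of it, along segments inside $P$, so they do not apply here. Bounds that depend on the number of constraints and not on $n$ are known for the duality gap of separable problems [2,15], which is a different quantity. The closest work is that of Blekherman et al. [3,4] on matrices whose principal submatrices of order $m$ are positive semidefinite. It treats the quadratic case of the third result, where the bound is linear in $n-m$ (see remark 2.1). We know of no earlier nontrivial upper bound on $\gamma(m,r)$ for $r\ge m$.

We use the following notation. The Euclidean norm is $|\cdot|$, and $H_\psi$ is the Hessian of $\psi$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. A coordinate of $x\in Q$ is *fractional* if it lies in $(0,1)$. The letter $C$ denotes absolute constants and $C_r$ constants depending only on $r$; their values may change from line to line. If $f$ is $m$-convex and $c<v(Q)$, then

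$$f_c=\frac{\max\{f,c\}-c}{v(Q)-c}$$

is $m$-convex with values in $[0,1]$. We repeatedly use the fact that, on an interval, the sum of a convex function and a $C^2$ function with positive second derivative has no interior local maximum.

## 2. An approximate maximum principle

An $m$-convex function is convex in each variable, so $v(Q)$ is attained at a vertex of $Q$. The next estimate shows that the other maxima in this paper are attained as well.

**PROPOSITION 2.1**

Let $f$ be $m$-convex on $Q$. Let $x,w\in Q$ differ in at most $\nu m$ coordinates, where $\nu$ is a positive integer, and let $y=(1-\tau)x+\tau w$ with $0\le\tau\le1$. Then

$$v(Q)-f(y)\ge(1-\tau)^\nu\big(v(Q)-f(x)\big). \tag{2}$$

In particular $f$ is upper semicontinuous, and if $0\le f\le1$ then

$$f(y)\le f(x)+\nu\tau. \tag{3}$$

*Proof*

Split the differing coordinates into $\nu$ groups of size at most $m$, and pass from $x$ to $y$ one group at a time. Each step covers a fraction $\tau$ of a segment of $Q$ on which $v(Q)-f$ is concave and nonnegative. It therefore retains at least a fraction $1-\tau$ of the value of this function. This gives (2), and (3) follows from $(1-\tau)^\nu\ge1-\nu\tau$. Semicontinuity follows from (2) because $(1-\tau)x+\tau Q$ is a neighbourhood of $x$ in $Q$ for $\tau>0$. ∎

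The next proof doubles the variables, as in comparison arguments for viscosity solutions [6]. A point $x$ moves in $P$, while $f$ is evaluated at a nearby point $y\in Q$ of which only $m$ coordinates move.

**PROPOSITION 2.2**

Let $k,\nu$ be positive integers with $n\le\nu m$, and let $f:Q\to[0,1]$ be $m$-convex. Let $P\subset Q$ be a polytope whose edge directions are $(m+k)$-sparse. Then, for every affine function $h$,

$$\max_P(f+h)\le\max_{V_P}(f+h)+32\,\nu^{3/2}\sqrt{k/m}.$$

*Proof*

Put

$$\varepsilon=4\sqrt{\nu k/m},\qquad \Delta=8\nu\varepsilon,\qquad M=2\Delta/m,\qquad \kappa=4\varepsilon/m.$$

The asserted error is $\Delta$. Since $h$ is maximized at a vertex, the error is at most $1$, so we may assume $\varepsilon\le1/4$.

Let $p$ maximize $f+h$ over $P$. Restricting to the smallest face of $Q$ containing $p$ replaces $P$ by one of its faces. After doing so and reflecting some coordinates, we have $0<p_i\le1/2$ for all $i$. For $x\in P$ and $z\in[-1,1]^n$ define

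$$w_i=\tfrac14\big((1+z_i)x_i+(3+z_i)p_i\big),\qquad y(x,z)=(1-4\varepsilon)x+4\varepsilon w.$$

Then $w\in Q$ and $y(p,0)=p$. Let $(x,z)$ maximize

$$\Phi(x,z)=f(y(x,z))+h(x)-M|z|^2-\kappa\sum_i\log\frac{x_i+p_i}{2p_i}.$$

Each logarithm exceeds $-1$, and $\kappa n\le4\nu\varepsilon$. Hence (3) gives

$$(f+h)(p)=\Phi(p,0)\le\Phi(x,z)\le(f+h)(x)+\Delta-M|z|^2. \tag{4}$$

It thus suffices to prove that $x$ is a vertex. By (4) and the choice of $p$ we have $|z|^2\le\Delta/M=m/2$. So $|z_i|=1$ for at most $m/2$ indices.

Suppose that $x$ is not a vertex. Let $d\neq0$ be parallel to an edge of the smallest face of $P$ containing $x$, so that $x+td\in P$ for small $|t|$. Let $s\le m+k$ be the size of the support of $d$, and put $\delta_i=d_i/(x_i+p_i)$.

If $s\le m$, let $I=\emptyset$. Otherwise, at least $s-m/2$ indices of the support have $|z_i|<1$. Let $I$ consist of the $s-m$ of these with the smallest $|\delta_i|$. They carry at most a fraction $(s-m)/(s-m/2)$ of $|\delta|^2$, so in both cases

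$$\sum_{i\in I}\delta_i^2\le\frac{2k}{m}|\delta|^2. \tag{5}$$

With $c=1/\varepsilon-3\ge1$ we can write $y_i=\varepsilon(c+z_i)(x_i+p_i)+(6\varepsilon-1)p_i$. Put

$$z_i(t)=\frac{c+z_i}{1+t\delta_i}-c\quad(i\in I),\qquad z_i(t)=z_i\quad(i\notin I).$$

For small $|t|$ we have $z(t)\in[-1,1]^n$. The point $y(x+td,z(t))$ is affine in $t$, and its coordinates in $I$ are constant. At most $m$ of its coordinates vary, so $f$ is convex along it.

For $i\in I$, the second derivative of $z_i(t)^2$ at $t=0$ is

$$2(c+z_i)(c+3z_i)\delta_i^2\le2(c+1)(c+3)\delta_i^2=2(1-2\varepsilon)\varepsilon^{-2}\delta_i^2.$$

Note that $4Mk/(m\varepsilon^2)=\kappa$. By (5), the terms of $\Phi(x+td,z(t))$ other than $f$ have total second derivative at least

$$\kappa|\delta|^2-(1-2\varepsilon)\kappa|\delta|^2>0$$

at $t=0$. This contradicts the maximality of $(x,z)$. ∎

**COROLLARY 2.2.1**

If $n>m$ and $f:Q\to[0,1]$ is $m$-convex, then its convex envelope $g$ satisfies $0\le f-g\le91\sqrt{(n-m)/m}$ on $Q$.

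*Proof*

We may assume $n\le2m$. By Carathéodory's theorem, $g(x)$ is the infimum of $\sum_j\lambda_jf(x^j)$ over all representations of $x$ as a convex combination $\sum_j\lambda_jx^j$ of affinely independent points of $Q$. Apply proposition 2.2 to the simplex with vertices $x^j$, taking $\nu=2$, $k=n-m$ and $h(x^j)=-f(x^j)$. ∎

The following example adapts the function used by Burkholder [5] for the weak type inequality for martingales.

**PROPOSITION 2.3**

Let $1\le k\le m$ and $n=m+k$. There is an $m$-convex $f:Q\to[0,1]$ that vanishes at $(0,\dots,0)$ and $(1,\dots,1)$ and equals $\frac12\sqrt{k/m}$ at the centre of $Q$. Consequently its uniform distance from every convex function is at least $\frac14\sqrt{k/m}$.

*Proof*

We work on $[-1,1]^n$. Put $\lambda=\sqrt{k/m}\le1$ and

$$a(x)=\frac1n\sum_ix_i,\qquad s(x)=\Big(\frac1n\sum_i(x_i-a(x))^2\Big)^{1/2}.$$

The function $s$ is convex and $0\le s\le1$. For $m$-sparse $d$, the Cauchy–Schwarz inequality gives $a(d)^2\le\frac mn\big(a(d)^2+s(d)^2\big)$, that is, $\lambda^2a(d)^2\le s(d)^2$. Hence the quadratic $q=s^2+\lambda^2(1-a^2)$ is $m$-convex. Writing $u_+=\max\{u,0\}$, define the continuous function

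$$\varphi=2\lambda s+\big[(\lambda-s)_+^2-\lambda^2a^2\big]_+ .$$

Where $s<\lambda$ we have $\varphi=\max\{2\lambda s,q\}$. Elsewhere $\varphi$ equals its global convex minorant $2\lambda s$.

Thus, on a segment with $m$-sparse direction, $\varphi$ is touched from below at each point by a function that is convex near that point. It follows that $\varphi$ plus a strictly convex quadratic never has an interior maximum on a subsegment, so $\varphi$ is convex on the segment.

Finally $0\le\varphi\le2\lambda$, $\varphi(0)=\lambda^2$, and $\varphi$ vanishes at $\pm(1,\dots,1)$. Take $f=\varphi/(2\lambda)$. ∎

*Remark 2.1*

No quadratic function exhibits this rate as $k/m\to0$. Let $f:[-1,1]^n\to[0,1]$ be quadratic and $m$-convex, with $m\ge2$ and $n=m+k$. By [4, corollary 1], the eigenvalues of $H_f$ are at least $-\rho$, where $\rho=k\operatorname{tr}H_f/(n(m-1))$. Averaging $f$ over the vertices shows that $\operatorname{tr}H_f\le2$. So $f-\frac\rho2(n-|x|^2)$ is a convex function within $k/(m-1)$ of $f$.

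*Remark 2.2*

Tardella's theorem needs $m$-convexity only on $P$, and the equality of the optimal values also holds for $m$-quasi-convex functions. Neither weakening is possible at rank $m$. Let $P$ be the main diagonal of $[0,1]^{m+1}$, and let $f$ be $0$ at its endpoints and $1$ elsewhere. Then $f$ is $m$-quasi-convex on $Q$ and vacuously $m$-convex on $P$, but $v(\mathrm{DP})=0$ and $v(\mathrm{CP})=v(Q)=1$.

## 3. The fractional coordinates of a nearly optimal point

The bound in proposition 2.2 grows with $n$. To remove this dependence we look for nearly optimal points with few fractional coordinates. The first step resembles partial colouring in discrepancy theory. As in Lovett and Meka [9], constraints that become tight are kept tight.

**PROPOSITION 3.1**

Let $g$ be $m$-convex on $[-1,1]^L$, let $B$ be a matrix with $L$ columns, let $t\ge0$ be an integer and let $\varepsilon,\Delta>0$. Put $K=\{\xi\in[-1,1]^L:\|B\xi\|_\infty\le\varepsilon\}$. Assume that

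(i) $g\le g(0)+\Delta$ on $K$;

(ii) for every set $T$ of at most $t$ rows and every set $U$ of at least $L/8$ columns, there is an $m$-sparse unit vector $d$ supported in $U$ with

$$(Bd)_T=0,\qquad |Bd|^2\le\frac{(t+1)\varepsilon^2}{8L}.$$

Then some $\xi\in K$ has at least $L/8$ coordinates equal to $-1$ and satisfies $g(\xi)\ge g(0)-5\Delta$.

*Proof*

Let $\xi$ maximize $g+\Phi_1-\Phi_2$ over $K$, where

$$\Phi_1(\xi)=\frac\Delta L\sum_j(\xi_j^2-4\xi_j)\le5\Delta,\qquad \Phi_2(\xi)=\frac{7\Delta\,|B\xi|^2}{(t+1)\varepsilon^2}\ge0.$$

Comparing with the origin and using (i), we obtain

$$g(\xi)\ge g(0)-5\Delta,\qquad \Phi_1(\xi)\ge-\Delta,\qquad\Phi_2(\xi)\le6\Delta.$$

Let $\alpha$ be the proportion of coordinates of $\xi$ different from $1$. The second inequality gives $5\alpha-3(1-\alpha)\ge-1$, so $\alpha\ge1/4$. The third shows that $T=\{i:|(B\xi)_i|=\varepsilon\}$ has at most $t$ elements.

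Suppose that $U=\{j:|\xi_j|<1\}$ has at least $L/8$ elements, and take $d$ from (ii). Then $\xi+\lambda d\in K$ for small $|\lambda|$, and $g$ is convex along this segment. The coefficient of $\lambda^2$ in $\Phi_1-\Phi_2$ is at least $\Delta/(8L)>0$, contradicting maximality. Hence $|U|<L/8$, and at least $L/4-L/8$ coordinates equal $-1$. ∎

We now prepare to apply this to CP, with $f$ $m$-convex and $\operatorname{rank}A\le r$, where $r\ge1$. Call $p\in P$ *face-optimal* if it maximizes $f$ over the intersection of $P$ with the smallest face of $Q$ containing $p$. Let such a point have $N$ fractional coordinates, and let $s$ be an integer with $2r\le s\le N/2$. We shall reserve $s$ of these coordinates for restoring feasibility.

Fix the nonfractional coordinates. Reflect the others so that $0<p_i\le1/2$, and substitute $x_i=p_i(1+u_i)$ with $u\in[-1,1]^N$. The condition $Ax=Ap$ becomes a homogeneous system of rank at most $r$. Deleting redundant equations and adding others if necessary, we obtain vectors $a_1,\dots,a_N$ spanning $\mathbb R^r$ such that $\sum_iu_ia_i=0$ implies $x\in P$.

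Choose a set $R$ of $s$ indices maximizing $\det\sum_{i\in R}a_ia_i^T$. Let $J$ be its complement, of size $L=N-s\ge N/2$. Let $A_R$ and $A_J$ be the matrices whose columns are the corresponding $a_i$. After a change of basis in $\mathbb R^r$,

$$A_RA_R^T=I,\qquad |a_j|^2\le2r/s\quad(j\in J). \tag{6}$$

The inequality is a known property of maximum volume submatrices (see [10]). To verify it, put $G=I+a_ja_j^T$ and $\tau_i=a_i^TG^{-1}a_i$ for $i\in R\cup\{j\}$. These numbers sum to $r$, and $\det(G-a_ia_i^T)=(1-\tau_i)\det G$. So $\tau_j=|a_j|^2/(1+|a_j|^2)$ is the smallest of them and is at most $r/(s+1)$. Thus $|a_j|^2\le r/(s+1-r)\le2r/s$.

Write $u=(\zeta,\xi)$ according to the partition $R,J$, and let $F(\zeta,\xi)$ be the corresponding value of $f$. Then $F$ is $m$-convex on $[-1,1]^N$. Call a point of this cube *admissible* if $A_R\zeta+A_J\xi=0$.

**COROLLARY 3.1.1**

In this setting, let $B$, $t$ and $\varepsilon$ satisfy (ii), and let $\Delta>0$. Assume that for each $\xi\in K$ there is an admissible $(\zeta,\xi)$ with

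$$F(0,\xi)\le F(\zeta,\xi)+\Delta. \tag{7}$$

Then there is a face-optimal point $p'$ with at most $15N/16$ fractional coordinates and $f(p')\ge f(p)-6\Delta$.

*Proof*

Since $p$ is face-optimal, admissible points have value at most $F(0,0)$. So $g=F(0,\cdot)$ satisfies (i). Take $\xi$ from proposition 3.1 and $\zeta$ from (7). The resulting $x\in P$ has value at least $f(p)-6\Delta$ and at most $N-L/8\le15N/16$ fractional coordinates. Let $p'$ maximize $f$ over the intersection of $P$ with the smallest face of $Q$ containing $x$. ∎

**COROLLARY 3.1.2**

Let $N_0,\Delta_0,\theta>0$. Suppose that corollary 3.1.1 applies, with $\Delta=\Delta_0(N_0/N)^\theta$, at every face-optimal point having $N\ge N_0$ fractional coordinates. Then some $x\in P$ has fewer than $N_0$ fractional coordinates and

$$f(x)\ge v(\mathrm{CP})-\frac{6\Delta_0}{1-(15/16)^\theta}.$$

*Proof*

Start from a solution of CP and iterate while $N\ge N_0$. Read backwards, the values of $N$ used are at least $N_0(16/15)^j$ for $j=0,1,\dots$, so the losses are bounded by a geometric series. ∎

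## 4. The case of rank close to m

To verify (ii) we need sparse vectors that are almost in the kernel of a matrix with $L$ columns. The losses will be summable because the residual can be made to decrease faster than $L^{-1/2}$. We begin with a variant of the packing argument for restricted isometries (see, e.g., [11]) that makes use of real coefficients.

**PROPOSITION 4.1**

Let $b_1,\dots,b_L\in\mathbb R^D$ have length at most $\beta$. Let $q$ be an integer with $1\le q\le\min\{D,L/2\}$, and let $\sigma,\eta>0$. Assume that

(a) $|\sum_jd_jb_j|\ge\sigma|d|$ for every $2q$-sparse $d$;

(b) the span of any set of fewer than $q$ of the vectors is at distance at least $\eta$ from at least $L/2$ of them.

Then

$$(\sigma/\beta)^D\le C^D(q/L)^{9q/10}(\sigma/\eta)^q. \tag{8}$$

Moreover, (a) implies (b) with $\eta=\sigma$.

*Proof*

By (a), every vector not belonging to a set as in (b) is at distance at least $\sigma$ from the span of that set. This proves the last assertion. Note also that $\sigma\le\beta$.

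Draw $q$ indices successively, each uniformly among those whose vector is at distance at least $\eta$ from the span of the vectors already drawn. Let $\xi$ be supported on these indices, with independent entries uniform on $[-2,-1]\cup[1,2]$. Put $Y=\sum_j\xi_jb_j$ and let $(\xi',Y')$ be an independent copy. We estimate in two ways the probability $\pi_0$ that $|Y-Y'|\le\delta$, where $\delta=\sigma\sqrt{q/10}$.

Since $\mathbb E|Y|^2\le4q\beta^2$, the vector $Y$ lies in the ball of radius $3\beta\sqrt q$ with probability at least $1/2$. This ball can be partitioned into at most $(C\beta/\sigma)^D$ sets of diameter at most $\delta$. By the Cauchy–Schwarz inequality,

$$\pi_0\ge\tfrac14\big(\sigma/(C\beta)\big)^D.$$

On the other hand, if $|Y-Y'|\le\delta$ then $|\xi-\xi'|^2\le q/10$ by (a). In that case at least $9q/10$ of the indices drawn for $\xi$ lie in the support of $\xi'$. Given $\xi'$ and the earlier draws, each draw does so with probability at most $2q/L\le1$. So this overlap has probability at most $2^q(2q/L)^{9q/10}$.

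Now condition on $\xi'$ and on the indices drawn for $\xi$. The selected vectors span a parallelotope of $q$-dimensional volume at least $\eta^q$, so $Y$ has density at most $(2\eta)^{-q}$ on their span. A $q$-dimensional ball of radius $\delta$ has volume at most $(C\delta/\sqrt q)^q$. Therefore

$$\pi_0\le C^q(q/L)^{9q/10}(\sigma/\eta)^q.$$

The two estimates and $q\le D$ give (8). ∎

We shall use the following theorem of Guruswami and Sinop [7, theorem 1.1]. Let $X$ be a real matrix with at least $\ell$ columns, and let $1\le t\le\ell$. Then there are $\ell$ columns such that the squared distances of all columns from their span sum to at most

$$\frac{\ell+1}{\ell+1-t}\,\min_{\operatorname{rank}X'\le t}\|X-X'\|_F^2, \tag{9}$$

where $\|\cdot\|_F$ is the Frobenius norm.

**PROPOSITION 4.2**

Let $1\le k\le m/80$. Let $B$ have rank at most $m+k$ and $L\ge4m$ columns, each of length at most $1$. For every set $T$ of at most $m/4$ rows there is an $m$-sparse unit vector $d$ with

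$$(Bd)_T=0,\qquad|Bd|\le C(k/L)^{3/5}.$$

*Proof*

Let $X$ be obtained from $B$ by multiplying the rows in $T$ by $\Lambda\ge1$. Let $\sigma$ be the minimum of $|Xd|$ over $m$-sparse unit vectors. It suffices to show that $\sigma\le C(k/L)^{3/5}$, since any limit point of the minimizers as $\Lambda\to\infty$ then has both properties. We may assume $\sigma>0$, so that any $m$ columns of $X$ are independent.

Apply (9) with $\ell=m-40k\ge m/2$ and $t=\lfloor m/4\rfloor$. Taking $X'=X-B$ shows that the bound is at most $2L$. Project the columns orthogonally to the $\ell$ selected ones. The projections lie in a space of dimension at most $41k$, and at most $L/2$ of them are longer than $2$. Keep the projections of the unselected columns that have length at most $2$. Their number $L_1$ satisfies $L_1\ge L/2-m\ge L/4\ge80k$.

If $d$ is supported on unselected columns, the projection of $Xd$ equals $X(d+d')$ for some $d'$ supported on the selected ones, and $|d+d'|\ge|d|$. Hence the vectors kept satisfy (a) with $q=20k$. Put $\eta=(k/L)^{1/5}$.

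Suppose first that they satisfy (b) with these $q$ and $\eta$. Then (8), with $D=41k$ and $\beta=2$, gives $\sigma^{41}\le C(k/L)^{18}(\sigma/\eta)^{20}$. Thus $\sigma\le C(k/L)^{2/3}$.

Otherwise, some set of fewer than $20k$ of them spans a subspace within distance $\eta$ of more than $L_1/2$ of them. Enlarge this set to exactly $20k$ vectors, which are independent by (a), and project orthogonally to it. We obtain at least $L_1/2-20k\ge L_1/4\ge20k$ further vectors, of length at most $\eta$, in dimension at most $21k$. As before, they satisfy (a) with $q=10k$. Apply (8) with $D=21k$, with length bound $\eta$, and with $\sigma$ as the distance in (b). This gives $(\sigma/\eta)^{21}\le C(k/L)^9$, so $\sigma\le C(k/L)^{22/35}$.

Both exponents exceed $3/5$. ∎

**PROPOSITION 4.3**

For all integers $1\le k\le m$,

$$\tfrac12\sqrt{k/m}\ \le\ \gamma(m,m-1+k)\ \le\ C\sqrt{k/m}.$$

*Proof*

Put $r=m-1+k$. The main diagonal of $[0,1]^{m+k}$ is defined by $r$ equations, so the lower bound follows from proposition 2.3.

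For the upper bound, since $\gamma\le1$, we may assume that $k/m$ is below any fixed positive constant. We may also assume $v(Q)>v(\mathrm{DP})$. Replacing $f$ by $f_{v(\mathrm{DP})}$, we have $0\le f\le1$ and $v(\mathrm{DP})=0$, and we must bound $v(\mathrm{CP})$.

Consider a face-optimal point with $N\ge N_0=40m$ fractional coordinates. In the setting of section 3 take

$$s=2r\le3m,\qquad B=A_R^TA_J,\qquad t=\lfloor m/4\rfloor.$$

The matrix $B$ has rank at most $r$, and by (6) its columns have length at most $1$. Also $L/8\ge\max\{4m,N/16\}$. Given $T$ and $U$ as in (ii), proposition 4.2 applied to the columns in $U$ yields $d$ with $(Bd)_T=0$ and $|Bd|\le C'(k/N)^{3/5}$, for a fixed absolute constant $C'$. Since $(t+1)/(8L)\ge m/(32N)$ and $k\le N_0$, condition (ii) holds with

$$\varepsilon=6C'\sqrt{k/m}\,(N_0/N)^{1/10}.$$

As $k/m$ is small, $\varepsilon\le1$.

For $\xi\in K$ put $\zeta=-B\xi$. Then $(\zeta,\xi)$ is admissible by (6), and

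$$(0,\xi)=(1-\varepsilon)(\zeta,\xi)+\varepsilon(\omega,\xi),\qquad\omega=-\frac{1-\varepsilon}{\varepsilon}\,\zeta\in[-1,1]^s.$$

Since $s\le3m$, inequality (3) gives (7) with $\Delta=3\varepsilon$. By corollary 3.1.2, some $x\in P$ has fewer than $40m$ fractional coordinates and satisfies

$$f(x)\ge v(\mathrm{CP})-C\sqrt{k/m}.$$

Let $Q'$ be the smallest face of $Q$ containing $x$. Then $P\cap Q'$ is a face of $P$. Its edge directions are $(r+1)$-sparse: otherwise the midpoint of an edge would have at least $r+2$ fractional coordinates, and could be moved within $P$ in all directions of a plane contained in $\ker A$. Proposition 2.2 on $Q'$, with $\nu=40$ and $h=0$, now gives $f(x)\le C\sqrt{k/m}$. ∎

## 5. The case of arbitrary rank

For large rank, the sparse vectors available to us leave a much larger residual. We compensate by reserving half of the fractional coordinates. Estimate (3) is then too weak, and we replace it by one that does not depend on the number of coordinates moved.

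**PROPOSITION 5.1**

Let $a_1,\dots,a_s\in\mathbb R^r$ satisfy $\sum_ia_ia_i^T=I$, and let $g:[-1,1]^s\to[0,1]$ be $1$-convex. For every $y\in\mathbb R^r$ with $|y|\le1$ there is $\zeta\in[-1,1]^s$ such that

$$\sum_i\zeta_ia_i=y,\qquad g(0)\le g(\zeta)+C_r|y|^{1/2}.$$

*Proof*

The set $Z$ of solutions of the equation in the cube is compact. It contains the vector with entries $a_i^Ty$, whose length is $|y|$. We shall build a penalty for leaving $Z$ that is strictly concave in many of the variables.

For $\tau>0$ put

$$\psi(z)=\sum_{i=1}^r\big(z_i^2+\tau|z|^2\big)^{1/4}.$$

This function is continuous, smooth away from $0$ and homogeneous of degree $1/2$, and $\psi(z)\ge|z|^{1/2}$.

Let $|z|=1$, and let $j$ be an index with $|z_j|\ge r^{-1/2}$. The second derivative in $z_j$ of each term with $i\ne j$ is at most $\tau^{1/4}/2$. That of the $j$th term tends uniformly, as $\tau\to0$, to $-\frac14|z_j|^{-3/2}\le-\frac14$. By compactness we can therefore fix $\tau$ and then $\eta>0$, both depending only on $r$, such that for all these $z$ and $j$,

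$$d^TH_\psi(z)d\le-\tfrac16\quad\text{whenever }|d-e_j|\le\eta, \tag{10}$$

where $e_j$ is the $j$th coordinate vector.

Partition the unit sphere into $M=M(r)$ cells of diameter at most $\eta(2r)^{-r}$. Group the nonzero $a_i$ according to the cell containing $a_i/|a_i|$. Call a group *heavy* if its squared lengths sum to at least $\mu=1/(2M)$.

For any unit vector $e$ we have $\sum_i(a_i^Te)^2=1$, and the heavy groups contribute at least $1/2$ to this sum. Since $\sum_i|a_i|^2=r$, some member of a heavy group satisfies $(a_i^Te)^2\ge|a_i|^2/(2r)$. Use this $r$ times, taking $e$ orthogonal to the vectors already chosen. After normalization we obtain unit vectors $u_1,\dots,u_r$, each from a heavy group, with

$$|\det(u_1,\dots,u_r)|\ge(2r)^{-r/2}.$$

By Hadamard's inequality the rows of $S=(u_1,\dots,u_r)^{-1}$ have length at most $(2r)^{r/2}$, so $\|S\|\le(2r)^r$. Hence $Sa_i/|a_i|$ is within $\eta$ of $e_j$ for every $a_i$ in the group of $u_j$.

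Put $\Psi(z)=\psi(Sz)\le C_r|z|^{1/2}$. If $0<\Psi(z)\le1$, then $0<|Sz|\le1$. Since $H_\psi$ is homogeneous of degree $-3/2$, (10) shows that for each such $z$ there is a heavy group all of whose members satisfy

$$a_i^TH_\Psi(z)a_i\le-\tfrac16|a_i|^2. \tag{11}$$

Let $\zeta$ maximize over the cube the function

$$\Phi(\zeta)=g(\zeta)-\frac1\mu\Big[13\,\Psi\Big(\sum_i\zeta_ia_i-y\Big)+\sum_i|a_i|^2\zeta_i^2\Big].$$

Suppose that $\zeta\notin Z$ and $\Phi(\zeta)>0$. Then the bracket is less than $\mu$, so (11) applies at $z=\sum_i\zeta_ia_i-y$. For the same reason, the heavy group in (11) has a member $a_i$ with $|\zeta_i|<1$. The second derivative of the bracket in this variable is at most $(2-13/6)|a_i|^2<0$, which contradicts maximality.

Thus $\zeta\in Z$ or $\Phi(\zeta)\le0$. In either case $\Phi(\zeta)\le\max_Zg$. Since $\Phi(\zeta)\ge\Phi(0)\ge g(0)-C_r|y|^{1/2}$, a maximum point of $g$ over $Z$ has the required properties. ∎

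**PROPOSITION 5.2**

Let $r\ge1$. Then $\gamma(1,r)=1$, and $\gamma(m,r)<1$ for every $m\ge2$.

*Proof*

For $m=1$, take $n$ even and $P=\{x\in Q:\sum_ix_i=n/2\}$. The vertices of $P$ are 0–1 vectors. Let $f$ be the multilinear function that equals $0$ at these vectors and $1$ at the other vertices of $Q$. Then $v(\mathrm{DP})=0$ and $v(Q)=1$. The centre of $Q$ lies in $P$ and has value $1-2^{-n}\binom n{n/2}$, which tends to $1$.

For the second assertion it suffices to treat $m=2$. Assume first that $0\le f\le1$, and consider a face-optimal point whose number $N$ of fractional coordinates is large in terms of $r$. In the setting of section 3 take $s=\lfloor N/2\rfloor$, $B=A_J$ and $t=0$.

By (6), the columns of $B$ lie in a ball of radius $C_rN^{-1/2}$ in $\mathbb R^r$. Among any $L/8\ge N/16$ of them, the pigeonhole principle gives two, $a_i$ and $a_j$, at distance at most $C_rN^{-1/2-1/r}$. Taking $d=(e_i-e_j)/\sqrt2$, we obtain (ii) with $\varepsilon=C_rN^{-1/r}$.

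For $\xi\in K$, the vector $y=-A_J\xi$ has length at most $\sqrt r\,\varepsilon\le1$. Proposition 5.1, applied to $F(\cdot,\xi)$, gives (7) with $\Delta=C_rN^{-1/(2r)}$. By corollary 3.1.2 there is an integer $N_0$, depending only on $r$, such that some point of $P$ with fewer than $N_0$ fractional coordinates has value at least $v(\mathrm{CP})-1/2$.

Now let $f$ be any $2$-convex function on $Q$. Let $x$ maximize $f$ over the nonempty compact set of points of $P$ with fewer than $N_0$ fractional coordinates. Then

$$v(Q)-v(\mathrm{CP})\ge\tfrac12\big(v(Q)-f(x)\big). \tag{12}$$

This is trivial if $f(x)=v(Q)$, and otherwise follows by applying the preceding conclusion to $f_c$ with $c=f(x)$.

The point $x$ lies in a face of $P$ of dimension less than $N_0$. It is therefore a convex combination of at most $N_0$ vertices of $P$, one of which, say $x'$, has weight at least $1/N_0$. So $x=N_0^{-1}x'+(1-N_0^{-1})w$ for some $w$ in the same face, and $x'$ and $w$ differ in fewer than $N_0$ coordinates. By (2),

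$$v(Q)-f(x)\ge N_0^{-N_0}\big(v(Q)-f(x')\big)\ge N_0^{-N_0}\big(v(Q)-v(\mathrm{DP})\big).$$

Together with (12), this gives $\gamma(2,r)\le1-\frac12N_0^{-N_0}$. ∎

*Remark 5.1*

The bound must deteriorate as the rank grows. For $k\ge1$, let $P$ be the main diagonal of $[0,1]^{m+k}$ and let

$$f(x)=-\prod_ix_i^{1/m}-\prod_i(1-x_i)^{1/m}.$$

This function is $m$-convex because the geometric mean of $m$ variables is concave. Here $v(Q)=0$ and $v(\mathrm{DP})=-1$, and the centre has value $-2^{-k/m}$. Hence $\gamma(m,m-1+k)\ge1-2^{-k/m}$. We do not know whether, for $m\ge2$, the quantity $1-\gamma(m,r)$ has a positive lower bound depending only on $r/m$.

## References

[1] A.A. Ageev and M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307–328.

[2] J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

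[3] G. Blekherman, S.S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, Math. Program. 191 (2022) 981–1004.

[4] G. Blekherman, S.S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, SIAM J. Optim. 32 (2022); numbering as in arXiv:2012.04031.

[5] D.L. Burkholder, Explorations in martingale theory and its applications, in: *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464 (Springer, Berlin, 1991) 1–66.

[6] M.G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992) 1–67.

[7] V. Guruswami and A.K. Sinop, Optimal column-based low-rank matrix reconstruction, in: *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012); arXiv:1104.1732.

[8] F.K. Hwang and U.G. Rothblum, Directional-quasi-convexity, asymmetric Schur-convexity and optimality of consecutive partitions, Math. Oper. Res. 21 (1996) 540–554.

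[9] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582.

[10] A. Mikhalev and I.V. Oseledets, Rectangular maximum-volume submatrices and their applications, Linear Algebra Appl. 538 (2018) 187–211.

[11] J. Nelson and H.L. Nguyen, Sparsity lower bounds for dimensionality reducing maps, in: *Proc. 45th ACM Symposium on Theory of Computing* (2013); arXiv:1211.0995.

[12] I. Rosenberg, 0–1 optimization and nonlinear programming, Rev. Française Inform. Recherche Opérationnelle 6 (1972) 95–97.

[13] F. Tardella, On the equivalence between some discrete and continuous optimization problems, Ann. Oper. Res. 25 (1990) 291–300.

[14] F. Tardella, The fundamental theorem of linear programming: extensions and applications, Optimization 60 (2011) 283–301.

[15] M. Udell and S. Boyd, Bounding duality gap for separable problems with linear constraints, Comput. Optim. Appl. 64 (2016) 355–378.
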